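\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\mathbf e}
\newcommand{\conv}{\operatorname{conv}}
\allowdisplaybreaks

\title{Priced $(\ell,S)$ Inequalities and a Compact Relaxation\\
for the Static Probabilistic Lot-Sizing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lot-sizing under a joint chance constraint, with $n$ periods and
$m$ scenarios, at most $k$ of which may be violated. Liu and
K\"u\c{c}\"ukyavuz combined mixing and $(\ell,S)$ inequalities for this
problem, and obtained facets and exact separation under disjointness
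conditions. We describe all valid inequalities whose production coefficients
are zero or one, a class that strictly contains theirs, and we give necessary
and sufficient facet conditions. We show that separating their inequalities is
NP-hard. Nevertheless, our main result is a linear program of polynomial size
that implies all of them, together with every other member of the larger class
that has nonnegative scenario coefficients. A linear program of size
$m(nk)^{O(\log k)}$ implies the entire class. The polynomial-size relaxation
has integrality ratio at most $k+1$, whereas the ratio for the inequalities of
Liu and K\"u\c{c}\"ukyavuz is unbounded already for $k=1$.
\end{abstract}

\section{Introduction}

This paper concerns the static probabilistic lot-sizing (SPLS) problem. Setups
and production quantities for $n$ periods are fixed before any demand is
observed. The plan must meet all demands on time with probability at least
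$1-\epsilon$, and it should minimize the sum of setup, production and expected
holding costs. We take the distribution to consist of $m$ equally likely
scenarios.

For deterministic uncapacitated lot-sizing, \citet{BVW} describe the convex
hull by the $(\ell,S)$ inequalities. Compact formulations that imply all of
these inequalities are obtained from facility location \citep{KB} and from
shortest paths \citep{EM}.

A single row of a chance constraint gives rise to the mixing, or star,
inequalities \citep{GP,ANS}. \citet{LAN}, \citet{K12}, \citet{AF} and
\citet{ZHZ} strengthen them by means of the cardinality or knapsack constraint,
and \citet{K12} gives a compact extended formulation for one row. When that
constraint is dropped, the mixing inequalities describe the convex hull of
several rows \citep[see][]{KKL}. None of these inequalities involves setup
variables.

The work closest to ours is that of \citet{LK}, who merge the mixing
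inequalities of several periods into one inequality of $(\ell,S)$ type. They
prove that it defines a facet when, among other conditions, different periods
use disjoint sets of scenarios. Their separation routine is exact under a
disjointness condition and is a heuristic in general. For $\epsilon=0$ their
inequalities give the convex hull. Later, \citet{ZGL} added inequalities of
$(\ell,S)$ type to an extended formulation of the chance constraint, and
derived a further formulation under a modified Wagner--Whitin cost condition.
To our knowledge, no relaxation solvable in polynomial time was known to imply
the inequalities of \citet{LK}.

We give such a relaxation, for a larger class and without disjointness
conditions. In Section~\ref{sec:valid}, we determine all valid inequalities
with production coefficients in $\{0,1\}$, characterize the facets among those
that involve setup variables, and prove that the separation problem of
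\citet{LK} is NP-hard. Section~\ref{sec:form} contains the main result,
Theorem~\ref{thm:main}. It states that a flow formulation of polynomial size
implies all of these inequalities that have nonnegative scenario coefficients,
and that a formulation of quasi-polynomial size implies the others as well. The
second part is proved in Appendix~\ref{sec:lift}. In Section~\ref{sec:gap}, we
bound the integrality ratio of the flow formulation for every $\epsilon$. All
comparisons are theoretical; we report no computational experiments.

\section{Problem Formulation}

Write $[p]=\{1,\dots,p\}$, $N=[n]$, $\Omega=[m]$, $v^+=\max\{v,0\}$ and
$y(S)=\sum_{i\in S}y_i$, and let $\ve_i$ be a unit vector. Let
$k=\lfloor m\epsilon\rfloor<m$. The demand $d_{ji}$ of scenario $j$ in period
$i$ is rational and positive. Put
\[
D_{jt}=\sum_{i\le t}d_{ji},\qquad
M_i=\max_{j\in\Omega}(D_{jn}-D_{j,i-1}),\qquad Y_t=\sum_{i\le t}y_i,
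\]
so that $D_{j0}=Y_0=0$. The variables are the setups $x$, the production
quantities $y$, the inventories $s$, and the indicators $z$ of the scenarios
that may be violated. For costs $f,c,h\ge0$, the model of \citet{LK} is
\begin{subequations}\label{dep}
\begin{align}
\min\ & f^\top x+c^\top y+\frac1m\sum_{j\in\Omega}\sum_{t\in N}h_ts_{jt}
 \label{obj}\\
\text{s.t. }& Y_t\ge D_{jt}(1-z_j),\quad s_{jt}\ge Y_t-D_{jt},
 && j\in\Omega,\ t\in N,\\
& y_i\le M_ix_i, && i\in N,\\
& z(\Omega)\le k,\quad y,s\ge0,\quad x\in\{0,1\}^n,\quad z\in\{0,1\}^m.
\end{align}
\end{subequations}
Let $P$ be the projection of its feasible set onto $(x,y,z)$. Every point of
$P$ has $x_1=1$.

Let $Z=\{z\in\{0,1\}^m:z(\Omega)\le k\}$. For $z\in Z$, let
$D_t(z)=\max\{D_{jt}:z_j=0\}$. This quantity is strictly increasing in $t$. By
considering a scenario that attains $D_n(z)$, we get
\begin{equation}\label{bigM}
D_n(z)-D_{i-1}(z)\le M_i,\qquad i\in N.
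\end{equation}
Let $q_t$ be the $(k+1)$-th largest of $D_{1t},\dots,D_{mt}$, and let
$V_t(L)=\{j:D_{jt}>L\}$ be the set of scenarios that are short in period $t$
when $Y_t=L$. Then $0=q_0<q_1<\dots<q_n$, and $|V_t(L)|\le k$ if and only if
$L\ge q_t$. In particular, $Y_t\ge q_t$ on $P$ \citep{LAN}.

\section{Valid Inequalities}\label{sec:valid}

A \emph{unit inequality} is an inequality of the form
\begin{equation}\label{unit}
y(S)+\alpha^\top x+\beta^\top z\ge\gamma,\qquad
S\subseteq N,\ \alpha\in\R^n,\ \beta\in\R^m,\ \gamma\in\R .
\end{equation}
We first recall the known unit inequalities that involve setups, and then
describe all valid ones. Whenever $S\subseteq[\ell]$, we write
$\bar S=[\ell]\setminus S$.

\subsection{Existing Studies}

Each scenario $j$ has its own $(\ell,S)$ inequalities
\begin{equation}\label{single}
y(S)+\sum_{i\in\bar S}(D_{j\ell}-D_{j,i-1})x_i\ge D_{j\ell}(1-z_j).
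\end{equation}
To combine scenarios, let $T_t^*$ consist of $k$ scenarios with the largest
values of $D_{jt}$. Fix $\ell\in N$ and $S\subseteq[\ell]$. For each
$t\in\{i-1:i\in\bar S,\ i>1\}\cup\{\ell\}$, choose a set
$T_t=\{j_1,\dots,j_b\}\subseteq T_t^*$, listed in nonincreasing order of
$D_{jt}$. Put $\alpha_{j_pt}=D_{j_pt}-D_{j_{p+1}t}$ for $p\in[b]$, where
$D_{j_{b+1}t}$ stands for $q_t$, and put $\alpha_{jt}=0$ for $j\notin T_t$. Let
$\hat D_t=D_{j_1t}$, which is $q_t$ if $T_t=\emptyset$, and let $\hat D_0=0$.

\begin{proposition}[\citealp{LK}]
If $\hat D_\ell=\max_jD_{j\ell}$, then
\begin{equation}\label{LK}
y(S)+\sum_{i\in\bar S}(\hat D_\ell-\hat D_{i-1})x_i
+\sum_{j\in\Omega}\Big(\max_t\alpha_{jt}\Big)z_j\ge\hat D_\ell
\end{equation}
is valid for $P$.
\end{proposition}

The case $\bar S=\emptyset$ is a mixing inequality. Both \eqref{single} and
\eqref{LK} are unit inequalities with $\beta\ge0$.

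\subsection{New Valid Inequalities}

In \eqref{LK}, the scenario coefficients are assembled from those of mixing
inequalities. We instead start from an arbitrary price vector $\beta\in\R^m$
and let it determine the other coefficients. Define
\[
\varphi_t=\min_{z\in Z}\{D_t(z)+\beta^\top z\},\qquad t=0,\dots,n,
\]
and let $Z_t$ be the set of minimizers. Then
$\varphi_0<\varphi_1<\dots<\varphi_n$. For $|V|\le k$, let
$g(V)=\min\{\beta^\top z:z\in Z,\ z_j=1\text{ for }j\in V\}$. Since
$D_t(z)\le L$ exactly when $z_j=1$ for all $j\in V_t(L)$, we have
\begin{equation}\label{phi}
\varphi_t=\min_{L\ge q_t}\{L+g(V_t(L))\}.
\end{equation}
Only the $k+1$ largest values of $D_{jt}$ need to be tried for $L$, so
$\varphi_t$ can be computed by sorting.

\begin{proposition}\label{prop:all}
For $\beta\in\R^m$, $0\le\ell\le n$ and $S\subseteq[\ell]$, the
\emph{priced $(\ell,S)$ inequality}
\begin{equation}\label{priced}
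y(S)+\sum_{i\in\bar S}(\varphi_\ell-\varphi_{i-1})x_i+\beta^\top z
\ge\varphi_\ell
\end{equation}
is valid for $P$. Conversely, every unit inequality \eqref{unit} that is valid
for $P$ is implied by the inequalities \eqref{priced} with the same $\beta$,
together with $x_1=1$, $0\le x\le1$ and $y\ge0$.
\end{proposition}

\begin{proof}
For validity we use the first-setup argument of \citet{BVW}. Given a point of
$P$, let $i$ be the first index of $\bar S$ with $x_i=1$, and let $i=\ell+1$ if
there is none. Then $y(S)\ge Y_{i-1}\ge D_{i-1}(z)$. Hence the left-hand side
of \eqref{priced} is at least
\begin{equation}\label{chain}
D_{i-1}(z)+\beta^\top z+\varphi_\ell-\varphi_{i-1}\ge\varphi_\ell .
\end{equation}

Now let \eqref{unit} be valid. Raising $x_i$ to one keeps a point in $P$. So if
$\alpha_i<0$ or $i=1$, we may substitute $x_i=1$ and obtain a valid inequality
that implies the original one. We may thus assume $\alpha\ge0$ and
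$\alpha_1=0$.

Let $i\in N\setminus S$ and $z\in Z_{i-1}$. Take setups in the periods of
$\{1,i\}$ only, and $y=D_{i-1}(z)\ve_1+M_i\ve_i$. This point is in $P$ by
\eqref{bigM}, and it shows that $\alpha_i\ge\gamma-\varphi_{i-1}$. The point
$(\ve_1,D_n(z)\ve_1,z)$ with $z\in Z_n$ shows that $\gamma\le\varphi_n$.

If $\gamma\le\varphi_0$, then \eqref{unit} follows from \eqref{priced} with
$\ell=0$. Otherwise, $\gamma=\rho\varphi_\ell+(1-\rho)\varphi_{\ell-1}$ for
some $\ell\in N$ and $\rho\in[0,1]$. Add the inequalities \eqref{priced} for
$(\ell,S\cap[\ell])$ and $(\ell-1,S\cap[\ell-1])$ with weights $\rho$ and
$1-\rho$. Using $y\ge0$, we obtain
$y(S)+\sum_{i\in[\ell]\setminus S}(\gamma-\varphi_{i-1})x_i+\beta^\top z
\ge\gamma$, which implies \eqref{unit}.
\end{proof}

If $1\in\bar S$, then \eqref{priced} follows from $x_1=1$ and
$\beta^\top z\ge\varphi_0$. If $\bar S=\emptyset$, then it concerns a single
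row of the chance constraint. In the remaining case we characterize the facets.

\begin{proposition}\label{prop:facet}
Let $k\ge1$, $1\in S$ and $\bar S\ne\emptyset$. Inequality \eqref{priced}
defines a facet of $\conv(P)$ if and only if
\begin{enumerate}
\item[(i)] for each $i\in\bar S$, some $z\in Z_{i-1}$ satisfies
$D_\ell(z)-D_{i-1}(z)<M_i$; and
\item[(ii)] the vectors $z-z'$, where $z,z'\in Z_{i-1}$ and
$i\in\bar S\cup\{\ell+1\}$, span $\R^m$.
\end{enumerate}
Condition (i) always holds if $\ell<n$.
\end{proposition}

\begin{proof}
The last statement follows from \eqref{bigM}. Next, $x_1=1$ is the only
equation of $P$. Indeed, starting from $(\ve_1,M_1\ve_1,0)$, we can raise any
$z_j$, or raise any $x_i$ with $i\ge2$ and then $y_i$. Moreover, the point
$(\ve_1+\ve_2,D_1(0)\ve_1+M_2\ve_2,0)$ has $y_1<M_1$.

Let $P^=$ be the set of points of $P$ at which \eqref{priced} is tight.
Consider such a point, with $i$ as in \eqref{chain}. Tightness forces
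$z\in Z_{i-1}$ and $Y_{i-1}=D_{i-1}(z)$. It also forces $x_p=0$ for
$p\in\bar S\setminus\{i\}$, and $y_p=0$ for $i<p\le\ell$.

If (i) fails for $i$, it follows that $y_i=M_ix_i$ on $P^=$. If (ii) fails,
there is a vector $w\ne0$ such that $w^\top z$ has a constant value $\omega_i$
on $Z_{i-1}$, for each $i\in\bar S\cup\{\ell+1\}$. Then
$w^\top z+\sum_{i\in\bar S}(\omega_{\ell+1}-\omega_i)x_i=\omega_{\ell+1}$ on
$P^=$. Neither equation involves $y_1$, and neither is a multiple of $x_1=1$.
So in both cases \eqref{priced} does not define a facet.

Conversely, assume (i) and (ii), and let $u^\top x+v^\top y+w^\top z=\omega$
hold on $P^=$. After subtracting multiples of $x_1=1$ and of \eqref{priced} as
an equation, we have $u_1=v_1=0$. We show that all other coefficients vanish.
For $i\in\bar S\cup\{\ell+1\}$ and $z\in Z_{i-1}$, the point
\[
X(i,z)=(\ve_1+\ve_i,\ D_{i-1}(z)\ve_1+M_i\ve_i,\ z)
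\]
is in $P^=$, where terms with index $n+1$ are omitted. Each modification below
stays in $P^=$.
\begin{itemize}
\item Let $p>\ell$. In a point $X(i,z)$ with $i\in\bar S$, set $x_p=1$, and
then set $y_p=M_p$. This gives $u_p=v_p=0$.
\item Let $p\in S\setminus\{1\}$. In a point $X(\ell+1,z)$, set $x_p=1$, and
then move $D_\ell(z)-D_{p-1}(z)>0$ units from $y_1$ to $y_p$. This gives
$u_p=v_p=0$.
\item Let $i\in\bar S$, and take $z$ as in (i). In $X(i,z)$, set $x_{\ell+1}=1$
and $y_{\ell+1}=M_{\ell+1}$ if $\ell<n$. Then lower $y_i$ to
$D_\ell(z)-D_{i-1}(z)$. This gives $v_i=0$.
\end{itemize}
The points $X(i,z)$ now give $w^\top z=\omega$ on $Z_\ell$, and
$w^\top z=\omega-u_i$ on $Z_{i-1}$ for $i\in\bar S$. By (ii), $w=0$. Hence
$\omega=0$ and $u=0$.
\end{proof}

\begin{example}\label{ex}
Take a graph with vertex set $\Omega$, $m\ge3$, and edges $E_1,\dots,E_{n-1}$.
For $t<n$, let $D_{jt}=2t$ if $j\in E_t$, and $D_{jt}=2t-1$ otherwise. Let
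$D_{jn}=2n$ for all $j$, and let $k\ge2$. Then $q_t=2t-1$ for $1\le t<n$, and
$M_i=2n-q_{i-1}$.

For a triangle with $k=2$ and $\beta=(\frac12,\frac12,\frac12)$, we get
$\varphi_t=2t$. With $\ell=4$ and $S=\{1\}$, inequality \eqref{priced} reads
\[
y_1+6x_2+4x_3+2x_4+\tfrac12(z_1+z_2+z_3)\ge8 .
\]
For $t=1,2,3$, the set $Z_t$ consists of $0$ and the incidence vector of $E_t$.
Thus (ii) holds, and (i) holds with $z=0$. This facet is not defined by any
inequality \eqref{LK}, because those have integer coefficients for integer
demands.
\end{example}

\noindent\textbf{Separation of inequalities \eqref{LK}.}
The same instances show that the separation heuristic of \citet{LK} cannot be
made exact in polynomial time unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}\label{prop:hard}
It is strongly NP-hard to decide whether a given point of the linear relaxation
of \eqref{dep} violates an inequality \eqref{LK}, even if $k=2$.
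\end{proposition}

\begin{proof}
We reduce from the problem of deciding whether a graph has a vertex cover of
size at most $K$. We may assume that $K$ is less than the number $n-1$ of
edges. Take the instance of Example~\ref{ex} with $k=2$, and let
$\xi=1/(2n^2+m)$. Put $x_1=1$, $z_j=\xi$ for all $j$, and
\[
x_i=\xi,\quad y_i=M_i\xi\quad(i\ge2),\qquad
y_1=2n-\xi\Big(\sum_{i\ge2}(M_i-1)+K+\tfrac12\Big).
\]
Then $2n-1\le y_1\le2n\le Y_n$. So, with $s_{jt}=(Y_t-D_{jt})^+$, the point is
in the linear relaxation. If $\ell<n$ or $1\in\bar S$, the term of period one
alone is at least the right-hand side of \eqref{LK}.

Let $\ell=n$ and $1\in S$. All $\alpha_{jn}$ are zero. A period $i\ge2$ with
$i\in S$ or $T_{i-1}=\emptyset$ contributes $M_i\xi$; we then say that the edge
$E_{i-1}$ is skipped. Any other period $i\ge2$ contributes $(M_i-1)\xi$ and
sets $\alpha_{j,i-1}=1$ for exactly one endpoint $j$ of $E_{i-1}$. Either
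endpoint can be selected in this way. If $J$ is the set of selected vertices
and $b$ edges are skipped, the slack of \eqref{LK} is
$\xi(|J|+b-K-\frac12)$. The minimum of $|J|+b$ is the minimum size of a vertex
cover. So a violated inequality exists if and only if that size is at most $K$.
\end{proof}

\section{A new formulation that implies the unit inequalities}\label{sec:form}

Proposition~\ref{prop:hard} does not exclude a tractable relaxation that is
stronger than all inequalities \eqref{LK} together. We construct one on a
network of cumulative production levels. Such networks are classical
\citep{FK,EM}. What is specific here is the constraint \eqref{Fz}, which links
the flow to the scenarios, and its analysis.

Let $\Lambda_+=\{D_{jt}:j\in\Omega,\ t\in N,\ D_{jt}\ge q_t\}$,
$\Lambda=\Lambda_+\cup\{0\}$ and $\bar D=\max_jD_{jn}$. We call the elements of
$\Lambda$ \emph{levels}. Note that $|\Lambda_+|\le n(k+1)$. The network has a
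source $(0,0)$, a sink $(n+1,\bar D)$, and a node $(t,L)$ for each $t\in N$ and
each level $L\ge q_t$. For $i\in[n+1]$, the set $A_i$ contains an arc from
$(i-1,L)$ to $(i,U)$ whenever both nodes exist and $L\le U$. For such an arc
$a$, write
\[
i(a)=i,\qquad L_a=L,\qquad U_a=U,\qquad V_a=V_{i-1}(L).
\]
Let $C(\theta)=\{a:L_a<\theta\le U_a\}$. For $0<\theta\le\bar D$, each
source--sink path contains exactly one arc of $C(\theta)$, and $C(\theta)$ does
not change when $\theta$ is rounded up to a level. Also, $C(0)=\emptyset$.

Let $F$ be the set of $(x,y,z,s,\lambda)$ such that $(x,y,z,s)$ is in the
linear relaxation of \eqref{dep}, $\lambda\ge0$ is a source--sink flow of value
one, and
\begin{subequations}\label{F}
\begin{align}
x_i&\ge\sum_{a\in A_i:\,U_a>L_a}\lambda_a,\qquad
y_i\ge\sum_{a\in A_i}(U_a-L_a)\lambda_a, && i\in N,\label{Fxy}\\
s_{jt}&\ge\sum_{a\in A_t}(U_a-D_{jt})^+\lambda_a,
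 && j\in\Omega,\ t\in N,\label{Fs}\\
z_j&\ge\sum_{a\in C(\theta):\,j\in V_a}\lambda_a,
 && j\in\Omega,\ \theta\in\Lambda_+.\label{Fz}
\end{align}
\end{subequations}
Constraint \eqref{Fz} charges scenario $j$ when it is short just before unit
$\theta$ is produced. We call a polyhedron a \emph{relaxation} of \eqref{dep}
if every feasible solution of \eqref{dep} extends to a point of it. Its
\emph{size} is the number of its variables and constraints.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] $F$ is a relaxation of \eqref{dep} of size
$O(n^3(k+1)^2+mn(k+1))$. Its points satisfy every unit inequality with
$\beta\ge0$ that is valid for $P$. In particular, they satisfy all inequalities
\eqref{single} and \eqref{LK}.
\item[(ii)] There is an explicit relaxation $F^+$ of \eqref{dep} of size
$m\,(n(k+2))^{O(\log(k+2))}$ whose points satisfy every unit inequality that is
valid for $P$.
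\end{enumerate}
\end{theorem}

To derive \eqref{priced} from \eqref{F}, we must distribute each price
$\beta_j$ over the constraints \eqref{Fz}, and one distribution has to serve
all periods. We cut the prices into tokens and place the tokens greedily, much
as in matching algorithms for convex bipartite graphs \citep{G}. The key point
is that tokens are only ever moved upward.

\begin{lemma}\label{lem:token}
Let the demands and $\beta$ be integral, $\ell\in N$ and $S\subseteq[\ell]$.
Let $\mathcal T$ be a finite set of tokens, each with integer \emph{reaches}
$0\le R_0(\tau)\le\dots\le R_n(\tau)$. Suppose that
\begin{equation}\label{hall}
L+|\{\tau:R_t(\tau)>L\}|\ge\varphi_t-\varphi_0
\quad\text{for $t=0,\dots,n$ and all integers $L\ge q_t$}.
\end{equation}
Then there are integers $p(\tau)\in[0,\bar D]$ such that every point of $F$
satisfies
\begin{equation}\label{tok}
y(S)+\sum_{i\in\bar S}(\varphi_\ell-\varphi_{i-1})x_i
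+\sum_{\tau\in\mathcal T}\pi(\tau)\ge\varphi_\ell-\varphi_0,
\end{equation}
where $\pi(\tau)$ is the total flow on the arcs $a\in C(p(\tau))$ with
$R_{i(a)-1}(\tau)>L_a$.
\end{lemma}

\begin{proof}
Let $\Gamma=\varphi_\ell-\varphi_0$. For $z\in Z_0$ we have
$\varphi_\ell\le D_\ell(z)+\varphi_0$, so $\Gamma\le\bar D$. Consider cells
$1,\dots,\Gamma$, each of which can hold one token. Initially, all tokens are
at position $0$. We run stages $t=0,\dots,n$. In stage $t$, as long as there
are a token $\tau$ and an empty cell $v\le R_t(\tau)$ above the position of
$\tau$, we move $\tau$ to $v$. Positions only increase, so every stage ends.
Let $p(\tau)$ be the final position of $\tau$.

First, at the end of stage $t$, at most $(\varphi_\ell-\varphi_t)^+$ cells
above $q_t$ are empty. To see this, suppose that there is such a cell, and let
$L+1$ be the lowest one. Each token with $R_t(\tau)>L$ is in a cell above $L$,
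since it could otherwise move to $L+1$. By \eqref{hall}, the number of empty
cells above $L$ is at most
\[
\Gamma-L-|\{\tau:R_t(\tau)>L\}|\le\varphi_\ell-\varphi_t .
\]

Second, consider an arc $a$, and let $t=i(a)-1$. Let $\Delta_a$ be the number
of cells in $(L_a,U_a]$. Let $n_a$ be the number of tokens with
$L_a<p(\tau)\le U_a$ and $R_t(\tau)>L_a$. We claim that
\begin{equation}\label{arc}
\Delta_a\le(\varphi_\ell-\varphi_t)^++n_a .
\end{equation}
At the end of stage $t$, let $o_1$ cells in $(L_a,U_a]$ and $o_2$ cells above
$U_a$ be empty. Since $L_a\ge q_t$, we have
$o_1+o_2\le(\varphi_\ell-\varphi_t)^+$. At that time, the position of each
token is at most $R_t(\tau)$, because reaches are nondecreasing. So the
$\Delta_a-o_1$ tokens in $(L_a,U_a]$ all have $R_t(\tau)>L_a$. A token can
leave this interval only for a cell above $U_a$. Tokens above $U_a$ stay above
$U_a$, so there is room for at most $o_2$ further tokens there in all later
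stages together. Hence $n_a\ge\Delta_a-o_1-o_2$, which proves \eqref{arc}.

For $a\in A_i$, we now have
\[
\Delta_a\le
\begin{cases}
U_a-L_a, & i\in S,\\
(\varphi_\ell-\varphi_{i-1})\,\mathbf 1[U_a>L_a]+n_a, & i\in\bar S,\\
n_a, & \ell<i\le n+1 .
\end{cases}
\]
The numbers $\Delta_a$ sum to $\Gamma$ along each source--sink path, and
$\lambda$ is a convex combination of such paths. Thus
$\sum_a\lambda_a\Delta_a=\Gamma$. Multiply the displayed bounds by $\lambda_a$
and add them. By \eqref{Fxy} and the identity
$\sum_a\lambda_an_a=\sum_\tau\pi(\tau)$, we obtain \eqref{tok}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
There are $O(n^3(k+1)^2)$ arcs and at most $mn(k+1)$ constraints \eqref{Fz},
which gives the size bound.

Let $(x,y,z,s)$ be feasible for \eqref{dep}, and let
$Y'_t=\min\{Y_t,\bar D\}$. Draw one number $\xi$ uniformly from $(0,1)$. For
consecutive levels $L<U$, round $v\in[L,U]$ to $U$ if $v-L>\xi(U-L)$, and to
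$L$ otherwise. This rounding is nondecreasing in $v$, fixes each level, and has
mean $v$. Since $Y'_t\ge q_t\in\Lambda$, the rounded values of
$Y'_1,\dots,Y'_n$ define a random source--sink path. Let $\lambda_a$ be the
probability that it uses $a$.

If $x_i=0$, the path does not rise in period $i$. Its expected rise is always
$Y'_i-Y'_{i-1}\le y_i$. This gives \eqref{Fxy}. Each $D_{jt}$ is a level or is
less than $q_t$, so $(v-D_{jt})^+$ is affine between consecutive levels that
are at least $q_t$. Hence the right-hand side of \eqref{Fs} equals
$(Y'_t-D_{jt})^+\le s_{jt}$. If $z_j=0$, then
$Y'_t\ge\max\{D_{jt},q_t\}\in\Lambda$ for all $t$, so no arc of the path has
$j\in V_a$. If $z_j=1$, then \eqref{Fz} holds because the flow on $C(\theta)$
is one. Thus $F$ is a relaxation.

On $F$ we have $x_1=1$, because $q_1>0$. We also have
$\beta^\top z\ge\varphi_0$, because $z\in\conv(Z)$. By
Proposition~\ref{prop:all}, it remains to prove \eqref{priced} for $\ell\ge1$.
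Each $\varphi_t$ is continuous in $\beta$, so we may take $\beta$ rational.
Multiplying the demands, $y$, $s$ and $\beta$ by a positive integer maps $F$ to
the formulation of the scaled instance, and scales both sides of
\eqref{priced}. So we may take the demands and $\beta$ integral. These
reductions do not depend on the sign of $\beta$.

Now let $\beta\ge0$, so that $\varphi_0=0$ and $g(V)=\beta(V)$. For each
scenario $j$, create $\beta_j$ tokens with reaches $R_t=D_{jt}$. Then
\eqref{hall} follows from \eqref{phi}. By \eqref{Fz}, each token of scenario
$j$ has $\pi(\tau)\le z_j$. Hence $\sum_\tau\pi(\tau)\le\beta^\top z$, and
\eqref{tok} gives \eqref{priced}.
\end{proof}

\noindent\textbf{Separation over $F$.}
Given a rational point $(\hat x,\hat y,\hat z)$, one linear program decides
whether it extends to a point of $F$. If it does, then it satisfies all valid
unit inequalities with $\beta\ge0$. If it does not, then a Farkas certificate
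gives a violated inequality that is valid for $P$. So every point that violates
some inequality \eqref{LK} is cut off in polynomial time. The cut need not be
of the form \eqref{LK}, which is consistent with Proposition~\ref{prop:hard}.

\begin{remark}
The extended formulation of \citet{LAN} has a variable $w_{jt}$ for a shortage
of scenario $j\in T_t^*$ in period $t$. In $F$, we can define $w_{jt}$ as the
flow on the arcs $a\in A_t$ with $U_a<D_{jt}$. A path through such an arc
crosses $\theta=D_{jt}$ on a later arc $a'$, and $j\in V_{a'}$. So \eqref{Fz}
gives $w_{jt}\le z_j$. Now consider any inequality in $(x,y,s,w)$, with
nonnegative coefficients on $x,y,s$, that holds for all uncapacitated plans
with $Y_t\ge q_t$, $t\in N$, when $w$ records their shortages. Decomposing
$\lambda$ into paths shows that $F$ implies this inequality as well.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} cannot be extended to all valid inequalities. In
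Example~\ref{ex}, take the complete graph on $m=2k$ vertices. For
$E_t=\{u,v\}$ we have $D_t(z)=2t-z_uz_v$. Hence
$\sum_{t<n}(Y_t-2t)\ge-\binom k2$ is valid. It is tight exactly when
$z(\Omega)=k$ and $Y_t=2t-z_uz_v$ for all $t<n$. Keep the values $z_u$ and
$2t-Y_t$ for the vertices and edges inside $[k]$. This maps the face affinely
onto $\conv\{bb^\top:b\in\{0,1\}^k\}$. Every extended formulation of that
polytope has at least $1.5^k$ inequalities (\citealp{KW}, sharpening
\citealp{FMPTW}), while here $n,m=O(k^2)$. We do not know whether polynomial
size can be achieved in Theorem~\ref{thm:main}(ii).
\end{remark}

\section{Strength of the Relaxation}\label{sec:gap}

We now compare bounds for the objective \eqref{obj}, including its expected
holding cost. Discarding scenarios by a threshold and scaling the rest is a
known technique for chance-constrained covering problems \citep{AX,XA}. The
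flow in $F$ allows us to round the setups with no further loss.

\begin{proposition}\label{prop:round}
Let a point of $F$ have objective value $v$, and let $0<\delta\le1$. In
polynomial time one can find a production plan of cost at most $v/\delta$ that
satisfies every scenario with $z_j\le1-\delta$. Consequently, the optimal value
of \eqref{dep} is at most $k+1$ times the minimum of \eqref{obj} over $F$.
\end{proposition}

\begin{proof}
Let $B_t=\max(\{q_t\}\cup\{D_{jt}:z_j\le1-\delta\})$. These are nondecreasing
levels with $B_0=0$. Since $D_{jn}\le D_{j,i-1}+M_i$ for all $j$, we have
$q_n\le q_{i-1}+M_i$ and $B_n\le B_{i-1}+M_i$. Let
$H_t(Y)=\frac{h_t}m\sum_j(Y-D_{jt})^+$. This function is convex and
nondecreasing, and $H_t(0)=0$. For each arc $a\in A_i$ with $i\le n$ and
$U_a>L_a$, define an interval and a cost by
\[
I_a=(\max\{L_a,B_{i-1}\},U_a],\qquad
\kappa_a=f_i+c_i(U_a-L_a)+\sum_{t\ge i}\big(H_t(U_a)-H_t(L_a)\big).
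\]
Along a path, the differences of $H_t$ telescope to the value of $H_t$ at the
level of period $t$. So \eqref{Fxy} and \eqref{Fs} give
$\sum_a\kappa_a\lambda_a\le v$.

Let $\theta\in\Lambda_+$ with $\theta\le B_n$, and let $t$ be the first period
with $B_t\ge\theta$. The arcs with $\theta\in I_a$ are exactly the arcs of
$C(\theta)$ with $i(a)\le t$. Every other arc of $C(\theta)$ has
$q_t\le L_a<\theta$. If there is such an arc, then $B_t>q_t$, so some $j$ with
$z_j\le1-\delta$ has $D_{jt}\ge\theta$. This $j$ lies in $V_a$ for all of these
other arcs, and by \eqref{Fz} they carry flow at most $1-\delta$. Therefore
$\sum_{a:\theta\in I_a}\lambda_a\ge\delta$.

Thus $\lambda/\delta$ is a fractional cover of the levels in $(0,B_n]$ by the
intervals $I_a$. Interval matrices are totally unimodular, so we can find an
integral cover $A'$ with $\sum_{a\in A'}\kappa_a\le v/\delta$. For each such
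level $\theta$, with preceding level $\theta^-$, choose $a\in A'$ with
$\theta\in I_a$, and produce $\theta-\theta^-$ units in period $i(a)$. Note
that $(\theta^-,\theta]\subseteq I_a$.

If $\theta\le B_t$, then $i(a)\le t$. So the cumulative production $\tilde Y_t$
is at least $B_t$. Period $i$ produces at most $B_n-B_{i-1}\le M_i$. By
convexity, $H_t(\tilde Y_t)$ is at most the sum of
$H_t(\theta)-H_t(\theta^-)$ over the levels produced by period $t$. Hence the
plan costs at most $\sum_{a\in A'}\kappa_a$.

Finally, take $\delta=1/(k+1)$. Since $z(\Omega)\le k$, at most $k$ scenarios
have $z_j>k/(k+1)$. So the plan is feasible for \eqref{dep}.
\end{proof}

For $\epsilon=0$, the bound from $F$ is therefore exact, as is the bound of
\citet{LK}. For any $\epsilon$, the choice $\delta=\frac12$ gives a plan with
risk at most $2\epsilon$ and cost at most twice the bound. The earlier
inequalities have no integrality ratio that depends only on $k$.

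\begin{proposition}
For $n=2$ and $k=1$, the integrality ratio of the linear relaxation of
\eqref{dep} is unbounded, even after adding all inequalities \eqref{single} and
\eqref{LK} and all valid inequalities that do not involve $x$.
\end{proposition}

\begin{proof}
Let $K\ge2$ be an integer and $m=K^2$. Scenario 1 has demands $(K^2,K^2)$,
scenario 2 has demands $(1,K^2+K-1)$, and all others have demands $(K^2,1)$.
Let $f=(0,K)$, $c=0$ and $h=(1,0)$. A feasible plan has $Y_2\ge K^2+K$. So
either $x_2=1$, or $s_{j1}\ge K$ for all $j$. Its cost is thus at least $K$.

The point $x=(1,1/K)$, $y=(K^2+1,K)$, $z=\ve_1$, $s_{jt}=(Y_t-D_{jt})^+$ is in
the linear relaxation. Its cost is $1+(m-1+K^2)/m<3$. Raising $x_2$ to one
makes it feasible, so it satisfies all valid inequalities that do not involve
$x_2$. It satisfies \eqref{single} and \eqref{LK} when $1\in\bar S$, because
$x_1=1$.

The remaining case is $\ell=2$ and $S=\{1\}$. Inequality \eqref{single} holds
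for $j=1$ because $z_1=1$, for $j=2$ because $(K^2+K-1)x_2\ge K$, and for
$j\ge3$ because $y_1=D_{j2}$. In \eqref{LK}, we have $\hat D_1=K^2$,
$\hat D_2=2K^2$ and $\alpha_{12}=K^2-K$. Its left-hand side is therefore at
least $(K^2+1)+K+(K^2-K)>2K^2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abdi and Fukasawa(2016)]{AF}
Abdi, A. and Fukasawa, R. (2016). On the mixing set with a knapsack constraint.
\emph{Mathematical Programming}, 157:191--217.

\bibitem[Ahmed and Xie(2018)]{AX}
Ahmed, S. and Xie, W. (2018). Relaxations and approximations of chance
constraints under finite distributions. \emph{Mathematical Programming},
170:43--65.

\bibitem[Atamt\"urk et~al.(2000)]{ANS}
Atamt\"urk, A., Nemhauser, G.~L., and Savelsbergh, M.~W.~P. (2000). The mixed
vertex packing problem. \emph{Mathematical Programming}, 89:35--53.

\bibitem[Barany et~al.(1984)]{BVW}
Barany, I., Van~Roy, T.~J., and Wolsey, L.~A. (1984). Uncapacitated lot-sizing:
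the convex hull of solutions. \emph{Mathematical Programming Study}, 22:32--43.

\bibitem[Eppen and Martin(1987)]{EM}
Eppen, G.~D. and Martin, R.~K. (1987). Solving multi-item capacitated
lot-sizing problems using variable redefinition. \emph{Operations Research},
35:832--848.

\bibitem[Fiorini et~al.(2015)]{FMPTW}
Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.~R., and de~Wolf, R. (2015).
Exponential lower bounds for polytopes in combinatorial optimization.
\emph{Journal of the ACM}, 62(2):17.

\bibitem[Florian and Klein(1971)]{FK}
Florian, M. and Klein, M. (1971). Deterministic production planning with
concave costs and capacity constraints. \emph{Management Science}, 18:12--20.

\bibitem[Glover(1967)]{G}
Glover, F. (1967). Maximum matching in a convex bipartite graph.
\emph{Naval Research Logistics Quarterly}, 14:313--316.

\bibitem[G\"unl\"uk and Pochet(2001)]{GP}
G\"unl\"uk, O. and Pochet, Y. (2001). Mixing mixed-integer inequalities.
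\emph{Mathematical Programming}, 90:429--457.

\bibitem[Kaibel and Weltge(2015)]{KW}
Kaibel, V. and Weltge, S. (2015). A short proof that the extension complexity
of the correlation polytope grows exponentially.
\emph{Discrete \& Computational Geometry}, 53:397--401.

\bibitem[K{\i}l{\i}n\c{c}-Karzan et~al.(2022)]{KKL}
K{\i}l{\i}n\c{c}-Karzan, F., K\"u\c{c}\"ukyavuz, S., and Lee, D. (2022). Joint
chance-constrained programs and the intersection of mixing sets through a
submodularity lens. \emph{Mathematical Programming}, 195:283--326.

\bibitem[Krarup and Bilde(1977)]{KB}
Krarup, J. and Bilde, O. (1977). Plant location, set covering and economic lot
size: an $O(mn)$-algorithm for structured problems. In \emph{Numerische
Methoden bei Optimierungsaufgaben}, volume~3, pages 155--180. Birkh\"auser.

\bibitem[K\"u\c{c}\"ukyavuz(2012)]{K12}
K\"u\c{c}\"ukyavuz, S. (2012). On mixing sets arising in chance-constrained
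programming. \emph{Mathematical Programming}, 132:31--56.

\bibitem[Liu and K\"u\c{c}\"ukyavuz(2018)]{LK}
Liu, X. and K\"u\c{c}\"ukyavuz, S. (2018). A polyhedral study of the static
probabilistic lot-sizing problem. \emph{Annals of Operations Research},
261:233--254. Statements are cited from arXiv:1603.08231.

\bibitem[Luedtke et~al.(2010)]{LAN}
Luedtke, J., Ahmed, S., and Nemhauser, G.~L. (2010). An integer programming
approach for linear programs with probabilistic constraints.
\emph{Mathematical Programming}, 122:247--272.

\bibitem[Sherali and Adams(1990)]{SA}
Sherali, H.~D. and Adams, W.~P. (1990). A hierarchy of relaxations between the
continuous and convex hull representations for zero-one programming problems.
\emph{SIAM Journal on Discrete Mathematics}, 3:411--430.

\bibitem[Xie and Ahmed(2020)]{XA}
Xie, W. and Ahmed, S. (2020). Bicriteria approximation of chance-constrained
covering problems. \emph{Operations Research}, 68:516--533.

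\bibitem[Zhang et~al.(2023)]{ZGL}
Zhang, Z., Gao, C., and Luedtke, J. (2023). New valid inequalities and
formulations for the static joint chance-constrained lot-sizing problem.
\emph{Mathematical Programming}, 199:639--669.

\bibitem[Zhao et~al.(2017)]{ZHZ}
Zhao, M., Huang, K., and Zeng, B. (2017). A polyhedral study on chance
constrained program with random right-hand side.
\emph{Mathematical Programming}, 166:19--64.

\end{thebibliography}

\appendix

\section{Inequalities with negative scenario coefficients}\label{sec:lift}

In this appendix we prove Theorem~\ref{thm:main}(ii). Negative prices use the
cardinality constraint beyond the bounds $Y_t\ge q_t$. To capture them, we
record the arcs that cross several levels at once, in the manner of \citet{SA}.

Let $r=2\lceil\log_2(k+2)\rceil$. For $Q\subseteq\Lambda_+$, let
$\mathcal A(Q)$ be the set of maps $\omega$ that assign an arc
$\omega(\theta)\in C(\theta)$ to each $\theta\in Q$. For $|Q|\le r$ and
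$\omega\in\mathcal A(Q)$, introduce variables $\mu_\omega\ge0$ and
$\zeta_\omega\in\R^m$. The polyhedron $F^+$ is defined by the constraints of
$F$ and
\begin{subequations}\label{Fplus}
\begin{align}
&0\le\zeta_{\omega j}\le\mu_\omega\ \ (j\in\Omega),\qquad
\zeta_\omega(\Omega)\le k\mu_\omega,\qquad
\zeta_{\omega j}=\mu_\omega\ \ (\theta\in Q,\ j\in V_{\omega(\theta)}),
\label{loc}\\
&(\mu_\omega,\zeta_\omega)=\sum_{a\in C(\theta)}
(\mu_{\omega\cup\{\theta\mapsto a\}},\zeta_{\omega\cup\{\theta\mapsto a\}})
\qquad(|Q|<r,\ \theta\in\Lambda_+\setminus Q),\label{cons}\\
&(\mu_\emptyset,\zeta_\emptyset)=(1,z),\qquad
\mu_{\{\theta\mapsto a\}}=\lambda_a\ \ (\theta\in\Lambda_+,\ a\in C(\theta)).
\label{link}
\end{align}
\end{subequations}

The reason that a logarithmic $r$ suffices is the next lemma. For
$\chi\in\{0,1\}^\kappa$, the conditions $\sigma\ge0$ and $\sigma\ge u\chi_u$,
$u\in[\kappa]$, imply the mixing inequality $\sigma\ge\sum_u\chi_u$. We show
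that this can be proved by looking at only $O(\log\kappa)$ indices at a time.
A \emph{local term on $J\subseteq[\kappa]$} is a function of
$(\sigma,\chi)\in\R\times\{0,1\}^\kappa$ that is affine in $\sigma$, depends on
$\chi$ only through $(\chi_u)_{u\in J}$, and is nonnegative whenever
$\sigma\ge0$ and $\sigma\ge u\chi_u$ for all $u\in J$.

\begin{lemma}\label{lem:local}
Let $\eta\ge0$ be an integer and $\kappa\le2^\eta-1$. Then
$\sigma-\sum_{u\in[\kappa]}\chi_u$ is a finite sum of local terms, each on a
set of at most $2\eta$ indices.
\end{lemma}

\begin{proof}
We use induction on $\eta$. For $\eta\le1$, the function is itself a local term
on $[\kappa]$. Let $\eta\ge2$ and $W=2^{\eta-1}$. For $\rho\in[W]$, call the
elements of $\Pi_\rho=\{\rho,\rho+W\}\cap[\kappa]$ \emph{pivots}. The sets
$\Pi_\rho$ partition $[\kappa]$.

Fix $\rho$. Let $p$ be the largest pivot with $\chi_p=1$, and let $p=0$ if
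there is none. Let $G$ be the set of $u\in[\kappa]$ such that $u>p$ and $(p,u]$
contains no pivot. Then $G=\{p+1,\dots,p+|G|\}$ and $|G|\le W-1$. We have
$\sigma-\sum_u\chi_u=\Phi_\rho+a_\rho-b_\rho$, where
\[
\Phi_\rho=\sigma-p-\sum_{u\in G}\chi_u,\qquad
a_\rho=\sum_{u\le p}(1-\chi_u),\qquad
b_\rho=\sum_{u>p,\ u\notin G}\chi_u .
\]
Call $(u,v)\in[\kappa]^2$ an \emph{inversion} if $0<v-u<W$, $\chi_u=0$ and
$\chi_v=1$. Let $a'_\rho$ be the number of inversions in which $v$ is a pivot,
and $b'_\rho$ the number in which $u$ is a pivot.

An inversion counted by $a'_\rho$ has $u<v\le p$, and $u$ determines $v$. Hence
$a_\rho\ge a'_\rho$. An index $v$ counted by $b_\rho$ is not a pivot, and there
is a pivot in $(p,v)$. The largest such pivot forms an inversion with $v$.
Hence $b'_\rho\ge b_\rho$. Moreover, $\sum_\rho a'_\rho=\sum_\rho b'_\rho$,
since both sums count all inversions. Therefore
\[
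\sigma-\sum_u\chi_u=\frac1W\sum_{\rho\in[W]}(\Phi_\rho+\Psi_\rho),\qquad
\Psi_\rho=(a_\rho-a'_\rho)+(b'_\rho-b_\rho)\ge0 .
\]

Fix $\rho$ and an assignment of values to its pivots, and let $\iota(\chi)$ be
the indicator of this assignment. These indicators sum to one, so it suffices
to decompose $\iota\Phi_\rho$ and $\iota\Psi_\rho$. The assignment determines
$p$ and $G$.

Apply the induction hypothesis to the variables $\sigma-p$ and
$(\chi_{p+u})_{u\in[|G|]}$. Each resulting term involves a set $J\subseteq G$
with $|J|\le2\eta-2$. It is nonnegative when $\sigma\ge p$ and $\sigma\ge u$
for all $u\in J$ with $\chi_u=1$. If $\iota=1$, then $p=0$ or $\chi_p=1$. So
the product of the term with $\iota$ is a local term on $J\cup\Pi_\rho$.

Once the pivots are assigned, $\Psi_\rho$ is an affine function of the other
coordinates that is nonnegative on the binary cube. It is thus a nonnegative
combination of the functions $1$, $\chi_u$ and $1-\chi_u$. So
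$\iota\Psi_\rho$ is a sum of local terms on at most $3\le2\eta$ indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
There are $(n(k+2))^{O(r)}$ maps $\omega$, which gives the size bound. Given a
feasible solution of \eqref{dep}, take the random path from the proof of part
(i). Let $\mu_\omega$ be the probability that it uses all arcs of $\omega$, and
let $\zeta_\omega=\mu_\omega z$. We showed that $z_j=1$ for all $j\in V_a$ and
all arcs $a$ of that path. So \eqref{Fplus} holds, and $F^+$ is a relaxation.

Fix a point of $F^+$. As in part (i), it suffices to prove \eqref{priced} for
$\ell\ge1$, integral demands and integral $\beta$.

\emph{Tokens.} For $\nu=1,\dots,\max_j(-\beta_j)^+$, define
\[
K_\nu=\{j:\beta_j\le-\nu\},\qquad k_\nu=\min\{k,|K_\nu|\},\qquad
\sigma_\nu(z)=k_\nu-z(K_\nu).
\]
The sets $K_\nu$ are nested, so choosing the most negative prices first shows
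that $\varphi_0=-\sum_\nu k_\nu$. Hence, for all $z\in\R^m$,
\begin{equation}\label{layers}
\beta^\top z-\varphi_0=\sum_j\beta_j^+z_j+\sum_\nu\sigma_\nu(z).
\end{equation}
For each $j$, create $\beta_j^+$ tokens with reaches $D_{jt}$. For each $\nu$
and $u\in[k]$, create a token $(\nu,u)$. Its reach $R_t$ is the
$(k-k_\nu+u)$-th largest of the numbers $D_{jt}$ with $j\notin K_\nu$, and is
zero if there are too few such scenarios. These reaches are nondecreasing in
$t$. For $L\ge0$,
\begin{equation}\label{reach}
R_t(\nu,u)>L\quad\Longleftrightarrow\quad
|V_t(L)\setminus K_\nu|\ge k-k_\nu+u .
\end{equation}

To check \eqref{hall}, let $L\ge q_t$ and $V=V_t(L)$. Add scenarios of negative
price to $V$, the most negative first, until the set has $k$ elements or no
such scenario remains. Let $z'\in Z$ be the incidence vector of this set. Then
$z'(K_\nu)=\min\{|K_\nu|,\,k-|V\setminus K_\nu|\}$, and so
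$\sigma_\nu(z')=(|V\setminus K_\nu|-k+k_\nu)^+$. By \eqref{reach} and
\eqref{layers}, the number of tokens with $R_t>L$ is
\[
\sum_{j\in V}\beta_j^++\sum_\nu\sigma_\nu(z')=\beta^\top z'-\varphi_0 .
\]
Since $L+\beta^\top z'\ge D_t(z')+\beta^\top z'\ge\varphi_t$, condition
\eqref{hall} holds. Thus Lemma~\ref{lem:token} applies. The tokens of scenario
$j$ have $\pi(\tau)\le z_j$ by \eqref{Fz}. In view of \eqref{tok} and
\eqref{layers}, it remains to prove that, for each $\nu$,
\begin{equation}\label{goal}
\sum_{u\in[k]}\pi(\nu,u)\le\sigma_\nu(z).
\end{equation}

\emph{A linear functional.} Consider functions
$\psi(\omega,z')=v_0(\omega)+v(\omega)^\top z'$ on
$\mathcal A(\Lambda_+)\times\R^m$ that depend on $\omega$ only through its
restriction to a set $Q$ with $|Q|\le r$. We claim that there is a linear
functional $\mathcal L$ on their span such that
\begin{equation}\label{func}
\mathcal L\psi=\sum_{\omega\in\mathcal A(Q)}
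\big(v_0(\omega)\mu_\omega+v(\omega)^\top\zeta_\omega\big).
\end{equation}
Fix a reference arc in each $C(\theta)$. The products
$\prod_{\theta\in Q'}\mathbf 1[\omega(\theta)=\omega'(\theta)]$, where
$Q'\subseteq\Lambda_+$ and $\omega'\in\mathcal A(Q')$ assigns to no $\theta$
its reference arc, form a basis of the functions on $\mathcal A(\Lambda_+)$.
For $|Q'|\le r$, let $\mathcal L$ map this product to $\mu_{\omega'}$, and its
product with $z'_j$ to $\zeta_{\omega'j}$. A function of the coordinates in $Q$
is a combination of basis elements with $Q'\subseteq Q$. For these,
\eqref{func} follows from \eqref{cons}. This proves the claim.

\emph{Proof of \eqref{goal}.} Fix $\nu$. If $p(\nu,u)=0$, put
$\chi_u(\omega)=0$. Otherwise, let $\theta_u$ be the smallest level that is at
least $p(\nu,u)$, and let $\chi_u(\omega)$ be the indicator of
$|V_{\omega(\theta_u)}\setminus K_\nu|\ge k-k_\nu+u$. By \eqref{link} and
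\eqref{reach},
\[
\mathcal L\chi_u=\pi(\nu,u),\qquad \mathcal L\sigma_\nu=\sigma_\nu(z).
\]
By Lemma~\ref{lem:local} with $\kappa=k$ and $\eta=r/2$, the function
$\sigma_\nu(z')-\sum_u\chi_u(\omega)$ is a sum of local terms evaluated at
$(\sigma_\nu(z'),\chi(\omega))$. Let $\psi$ be one of them, on a set $J$. It
has the form required in \eqref{func}, with
$Q=\{\theta_u:u\in J,\ p(\nu,u)>0\}$.

Consider $\omega\in\mathcal A(Q)$. If $\mu_\omega=0$, then $\zeta_\omega=0$,
and the summand in \eqref{func} is zero. Otherwise, the summand is
$\mu_\omega\psi(\omega,z')$ with $z'=\zeta_\omega/\mu_\omega$. By \eqref{loc},
$z'\in[0,1]^m$ and $z'(\Omega)\le k$, so $\sigma_\nu(z')\ge0$. If $u\in J$ and
$\chi_u(\omega)=1$, then \eqref{loc} also gives $z'_j=1$ for at least
$k-k_\nu+u$ scenarios outside $K_\nu$. In that case $z'(K_\nu)\le k_\nu-u$,
that is, $\sigma_\nu(z')\ge u$. By the definition of a local term,
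$\psi(\omega,z')\ge0$.

Hence $\mathcal L\psi\ge0$ for every term. Adding these inequalities gives
\eqref{goal}.
\end{proof}

\end{document}
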